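\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}
\sloppy

\begin{center}
{\bf\large Bayesian exponential consistency without tests or exceptional sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that the true density $f_0$ lies in the Kullback-Leibler support of the prior. Barron, and later Xing and Ranneby, characterized almost sure exponential consistency by the existence of tests or exceptional sets that are active only finitely often along almost every data sequence. We give characterizations in which neither appears. The posterior probability of a set decays exponentially almost surely if and only if the Kullback-Leibler divergence from the true law to the prior mixture over the set grows linearly once the densities are given a floor $e^{-1/\alpha_n}f_0$, for some $\alpha_n\to0$ with $\sum n^{-1}e^{-n\alpha_n}<\infty$. We obtain equivalent conditions in terms of a moment bound, a series test and summability of prior masses. We also determine the exact exponent for arbitrary sequences of sets. For a fixed set it equals the plain Kullback-Leibler rate under a tail condition on the prior, in which an iterated logarithm cannot be improved.
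\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations in a Polish space $\X$, each with density $f_0$ relative to a $\sigma$-finite measure $\mu$. Probabilities and expectations for this sequence are written $P$ and $E$, and $P_f^n$ denotes the law of $n$ observations from a density $f$. Let $\Pi$ be a prior on a Hellinger separable space $\F$ of densities. We take $(f,x)\mapsto f(x)$ jointly measurable, and all sets below are measurable. With
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad L_n(A)=\int_AR_n(f)\,\Pi(df),$$
the posterior probability of $A\subset\F$ is $\Pi_n(A)=L_n(A)/L_n(\F)$. Put $K(f_0,f)=\int f_0\log(f_0/f)\,d\mu$. We say that $f_0$ is in the Kullback-Leibler support of $\Pi$ when every set $\{f:K(f_0,f)<\varepsilon\}$, $\varepsilon>0$, has positive prior mass. We say that $\Pi_n(A_n)$ decays exponentially, almost surely or in probability, when $e^{n\beta}\Pi_n(A_n)\to0$ in that sense for some $\beta>0$. Exponential consistency is exponential decay for the complement of each fixed neighborhood of $f_0$.

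Under the support condition, Schwartz \cite{sch} obtained consistency from uniformly consistent tests. Sufficient conditions based on entropy or on summability of prior masses were found by Barron, Schervish and Wasserman \cite{bsw}, Ghosal, Ghosh and Ramamoorthi \cite{ggr}, Walker \cite{wal} and Xing and Ranneby \cite{xr2}; see also Choi and Ramamoorthi \cite{cr} and Kleijn and Zhao \cite{kz}. Barron \cite{bar} gave a necessary and sufficient condition in terms of tests. Xing and Ranneby \cite[Theorem 1]{xr} proved that $\Pi_n(A_n)$ decays exponentially almost surely if and only if there are $0<\alpha\le1$, $\beta>0$ and sets $D_n\subset\X^n$ such that
\begin{equation}\label{eq:xr}
P(\limsup D_n)=0,\qquad E\bigl(1_{\X^n\setminus D_n}L_n(A_n)\bigr)^\alpha\le e^{-n\beta}\quad\text{for large }n.
\end{equation}
Both characterizations ask for auxiliary objects which themselves satisfy an almost sure statement about the whole data sequence. The choice $D_n=\emptyset$ avoids this and covers the usual sufficient conditions \cite[Corollaries 2--5]{xr}, but we shall see that it is not always available. Walker \cite[Theorem $2^*$]{wal} gave another criterion, through the almost sure behavior of predictive Kullback-Leibler divergences, under the extra assumption $\sum n^{-2}{\rm Var}\log(L_n(A)/L_{n-1}(A))<\infty$. More recently, Kleijn \cite{kl} proved an equivalence between testability and posterior concentration at prior-almost all parameters, and Bariletto and Walker \cite{bw} found a necessary condition for inconsistency.

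In this paper we remove the sets $D_n$ and the almost sure side condition, assuming only Kullback-Leibler support. For a fixed set, which is the case needed for consistency, Theorem \ref{thm:1} shows that they can be traded exactly for an exponent $\alpha_n\to0$ subject to a numerical series condition. It also shows that almost sure decay is decided by an expected log-likelihood ratio, with no variance assumption. Theorem \ref{thm:2} treats arbitrary sequences $A_n$ and gives the exact exponent. As a consequence we find a sharp tail condition on the prior under which exponential decay in probability already implies almost sure exponential decay.

\section{Exponential Decay of Posterior Distributions}

We treat almost sure decay first, then its consequences, and finally decay in probability.

\begin{defn}
A sequence $\{\alpha_n\}$ in $(0,1]$ is admissible if $\alpha_n\to0$ and $\sum_n n^{-1}e^{-n\alpha_n}<\infty$.
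\end{defn}

For instance, a sequence equal to $c\,n^{-1}\log\log n$ for large $n$ is admissible exactly when $c>1$. For $0<\alpha\le1$ let $f^{[\alpha]}=(1-e^{-1/\alpha})f+e^{-1/\alpha}f_0$, and put
$$K_n(A)=-E\log L_n(A),\qquad K_n(A,\alpha)=-E\log\int_AR_n(f^{[\alpha]})\,\Pi(df).$$
Up to the constant $-\log\Pi(A)$, these are Kullback-Leibler divergences from $P_{f_0}^n$ to prior mixtures over $A$. We also put
$$\rho_k(B,\alpha)=\sup_\nu E\Bigl(\int R_k(f)\,\nu(df)\Bigr)^\alpha,$$
where $\nu$ ranges over the probability measures on $B$. This quantity does not involve the prior.

\begin{thm}\label{thm:1}
Let $f_0$ be in the Kullback-Leibler support of $\Pi$ and let $\Pi(A)>0$. The following five statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\Pi_n(A)$ decays exponentially almost surely.
\item[\rm(ii)] For some admissible $\{\alpha_n\}$,
$$\liminf_{n\to\infty}n^{-1}K_n(A,\alpha_n)>0.$$
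\item[\rm(iii)] For some admissible $\{\alpha_n\}$ and some $\beta>0$,
$$E\,L_n(A)^{\alpha_n}\le e^{-n\alpha_n\beta}\quad\text{for all large }n.$$
\item[\rm(iv)] For some $\beta>0$ and some $q\ge1$,
$$\sum_n n^{-1}\bigl(P\{\Pi_n(A)>e^{-n\beta}\}\bigr)^q<\infty.$$
\item[\rm(v)] There are $\beta>0$, countably many sets $B_j$ covering $A$ up to a $\Pi$-null set, integers $k_j\ge1$ and numbers $\alpha_j>0$ with $\sup_j\alpha_j<1$, such that
$$\rho_{k_j}(B_j,\alpha_j)\le e^{-k_j\alpha_j\beta}\ \text{ for all }j,\quad\ \sup_je^{k_j\beta}\Pi(B_j)<\infty,\quad\ \sum_j\Pi(B_j)^{\alpha_j}<\infty.$$
\end{itemize}
\end{thm}

Note that (iii) is (\ref{eq:xr}) with $D_n=\emptyset$ and a varying exponent. With $k_j=1$ and $\alpha_j=1/2$, (v) is Walker's sufficient condition in the form of \cite[Theorem 3.8]{cr}. The weights $1/n$ in (iv) are those of Spitzer's criterion \cite{sp} for the strong law of large numbers. Since $q$ is arbitrary, the bound $P\{\Pi_n(A)>e^{-n\beta}\}=O((\log n)^{-c})$ with any $c>0$ suffices for (i).

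We shall use three standard facts. First, the support condition gives
\begin{equation}\label{eq:den}
n^{-1}\log L_n(\F)\longrightarrow0\quad\text{almost surely}.
\end{equation}
The lower bound is \cite[Lemma 4]{bsw}, and the upper bound follows from $EL_n(\F)\le1$ and the Borel-Cantelli lemma. Second, every mixture $Z_n=\int R_n\,d\nu$ with $\nu$ finite is a nonnegative supermartingale. The maximal inequality, applied conditionally at time $n$, gives
\begin{equation}\label{eq:max}
P\Bigl\{\sup_{m\ge n}Z_m\ge u\Bigr\}\le E\bigl[1\wedge(Z_n/u)\bigr]\le u^{-\alpha}EZ_n^\alpha\qquad(u>0,\ 0<\alpha\le1).
\end{equation}
Third, if $Z\ge0$ and $EZ\le1$, then $E\log^+Z\le1$, and so
\begin{equation}\label{eq:log}
-E\log Z\ge u\,P\{Z\le e^{-u}\}-1\qquad(u\ge0).
\end{equation}

Write $I_k=\{2^k,\dots,2^{k+1}-1\}$, so that $1/2\le\sum_{n\in I_k}1/n\le1$. Our first lemma is a converse Borel-Cantelli lemma. Its covariance bound is of the kind used by Dembo, Kagan and Shepp \cite{dks} for partial sums.

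\begin{lem}\label{lem:1}
Let each event $D_n$ be determined by $X_1,\dots,X_n$ and invariant under their permutations. If $P(\limsup D_n)=0$, then $\sum_kP(\bigcup_{n\in I_k}D_n)<\infty$. In particular, $P(D_n)\to0$ and $\sum_nP(D_n)/n<\infty$.
\end{lem}

\begin{proof}
Let $G_k=\bigcup_{n\in I_k}D_n$ and $p_k=P(G_k)$. The event $G_k$ depends on the first $2^{k+1}$ observations and is symmetric in the first $2^k$. For $j<k$, split the latter into $2^{k-j-1}$ consecutive groups of size $2^{j+1}$. Let $U=1_{G_k}-p_k$ and let $U_i$ be its conditional expectation given group $i$. The $U_i$ are independent, centered and identically distributed, and $EUU_i=EU_i^2$. Hence
$$0\le E\Bigl(U-\sum_iU_i\Bigr)^2=EU^2-2^{k-j-1}EU_1^2,$$
which gives
$$|{\rm Cov}(1_{G_j},1_{G_k})|=|E1_{G_j}U_1|\le2^{-(k-j-1)/2}\sqrt{p_jp_k}.$$
Since $2\sqrt{p_jp_k}\le p_j+p_k$, the sum $S_N=\sum_{k\le N}1_{G_k}$ has ${\rm Var}\,S_N\le8ES_N$. If $\sum p_k=\infty$, then $P\{S_N\le ES_N/2\}\le32/ES_N\to0$. Then infinitely many $G_k$ occur almost surely, a contradiction.
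\end{proof}

The second lemma bounds a fractional moment by Kullback-Leibler divergences at smaller sample sizes. For one observation it is a comparison of the type found in Wong and Shen \cite{ws} and Birg\'e and Massart \cite{bm}. The passage to a binomial subsample is analogous to the inequalities of Samorodnitsky \cite{sam} and Polyanskiy and Wu \cite{pw} for noisy channels.

\begin{lem}\label{lem:2}
Let $M,\delta\ge0$, $\alpha>0$ and $\alpha(1+M/2)\le\eta\le1$. Let $\nu$ be a measure with total mass in $(0,1]$, carried by densities $f$ with
\begin{equation}\label{eq:depth}
\int f_0\bigl(\log(f_0/f)-M\bigr)_+\,d\mu\le\delta.
\end{equation}
Put $Z_n=\int R_n\,d\nu$ and $\kappa_n=-E\log Z_n$, where $R_0=1$. Then $\kappa_0\ge0$, $0\le\kappa_{n+1}-\kappa_n\le M+\delta$, and
$$-\frac1\alpha\log EZ_n^\alpha\ \ge\ \sum_{j=0}^n\binom nj(1-\eta)^j\eta^{n-j}\kappa_j-n\delta.$$
\end{lem}

\begin{proof}
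Write $P_0h=\int hf_0\,d\mu$. Let $\mathcal H$ be the class of functions $h$ with $P_0e^h\le1$ and $P_0(-h-M)_+\le\delta$. Each of them is integrable, with $-(M+\delta)\le P_0h\le0$. If $h_\theta\in\mathcal H$, $\pi$ is a probability measure and $0<s\le1$, then
\begin{equation}\label{eq:clos}
s^{-1}\log\int e^{sh_\theta}\,\pi(d\theta)\in\mathcal H.
\end{equation}
Indeed, by Jensen's inequality this function lies between $\int h_\theta\,d\pi$ and $\log\int e^{h_\theta}d\pi$, and $u\mapsto(-u-M)_+$ is convex and nonincreasing. Taking $s=1$, we see that $\log(Z_{n+1}/Z_n)$, as a function of the last observation, belongs to $\mathcal H$ almost surely. This proves the bounds on the increments of $\kappa_n$, and $\kappa_0\ge0$ is clear.

Next let $\phi(u)=e^u-1-u$. We claim that
$$\alpha^{-1}\phi(\alpha u)\le\eta\,\phi(u)+(-u-M)_+\quad\text{for all real }u.$$
For $u\ge0$ this follows from $\phi(\alpha u)\le\alpha^2\phi(u)$. For $u=-v$ with $0\le v\le M$ it follows from $\phi(-\alpha v)\le\alpha^2v^2/2$ and $\phi(-v)\ge v^2/(2+v)$. For $v>M$ the derivative in $v$ is at most $1$ on the left and at least $1$ on the right. This proves the claim. For $h\in\mathcal H$ we have $P_0\phi(h)\le-P_0h$, and therefore
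\begin{equation}\label{eq:one}
\alpha^{-1}\log P_0e^{\alpha h}\le P_0h+\alpha^{-1}P_0\phi(\alpha h)\le(1-\eta)P_0h+\delta.
\end{equation}

We interpolate between the two sides of the lemma by
$$a(j,k)=-\alpha^{-1}E\log E\bigl[Z_{j+k}^\alpha\,\big|\,X_1,\dots,X_j\bigr].$$
By Jensen's inequality $0\le a(j,k)\le\kappa_{j+k}<\infty$. Let $Y$ be a sample of size $k$ from $f_0$. For $x\in\X^j$ and $y\in\X$ put
$$h_x(y)=\frac1\alpha\log\frac{E\,Z_{j+k+1}(x,Y,y)^\alpha}{E\,Z_{j+k}(x,Y)^\alpha}.$$
Apply (\ref{eq:clos}) with $s=\alpha$ and with $\pi$ the law of $Y$ reweighted in proportion to $Z_{j+k}(x,Y)^\alpha$. This shows that $h_x\in\mathcal H$ for almost all $x$. Now take $x=(X_1,\dots,X_j)$. Since $Z_{j+k+1}$ is symmetric,
$$a(j,k)-a(j+1,k)=E\,P_0h_x,\qquad a(j,k)-a(j,k+1)=\alpha^{-1}E\log P_0e^{\alpha h_x}.$$
So (\ref{eq:one}) gives
$$a(j,k+1)\ge\eta\,a(j,k)+(1-\eta)\,a(j+1,k)-\delta.$$
Induction on $k$ yields $a(j,k)\ge\sum_i\binom ki(1-\eta)^i\eta^{k-i}a(j+i,0)-k\delta$. Take $j=0$ and $k=n$, and note that $a(i,0)=\kappa_i$.
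\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) $\Rightarrow$ (ii). We show that $L_n(A)$ stays small when a few observations are deleted in the worst way. The counting step is the sprinkling argument from percolation theory \cite{accfr}.

By (\ref{eq:den}) there is $\beta>0$ such that almost surely $L_n(A)\le e^{-n\beta}$ for all large $n$. Let $p_n=P\{L_n(A)>e^{-n\beta}\}$. Lemma \ref{lem:1} gives $p_n\to0$ and $\sum p_n/n<\infty$. For large $n$ put
$$m=\lfloor n/2\rfloor,\quad t_n=\min\{\sqrt n,\log(1/p_m)\},\quad\alpha_n=t_n/n,\quad r=\lfloor t_n/2\rfloor.$$
Then $t_n\to\infty$, and $\{\alpha_n\}$ is admissible because $e^{-t_n}\le e^{-\sqrt n}+p_m$.

For $S\subset\{1,\dots,n\}$ let $L_S=\int_A\prod_{i\in S}(f/f_0)(X_i)\,\Pi(df)$. Let $G$ be the event that $L_S>e^{-m\beta/2}$ for some $S$ with $|S|\ge n-r$. For a set $T$ of size $m$, let $G_T$ be the event that this happens for some such $S$ containing $T$. There are at most $(n+1)^r$ candidates $S$, and $E[L_S\,|\,X_i,\ i\in T]\le L_T$ for $S\supset T$. The conditional Markov inequality on $\{L_T\le e^{-m\beta}\}$ gives
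$$P(G_T)\le p_m+(n+1)^re^{-m\beta/2}.$$
Since $r\le n/4$, a set $S$ with $|S|\ge n-r$ contains a fraction at least $\prod_{i=0}^{r-1}\frac{n-m-i}{n-i}\ge3^{-r}$ of all sets $T$. Averaging over $T$, we get
$$P(G)\le3^r\bigl(p_m+(n+1)^re^{-m\beta/2}\bigr)\le(\sqrt3/e)^{t_n}+(3n+3)^{\sqrt n}e^{-m\beta/2}\longrightarrow0.$$

With $\xi=e^{-1/\alpha_n}$, expanding the product gives
$$Z:=\int_AR_n(f^{[\alpha_n]})\,\Pi(df)=\sum_S(1-\xi)^{|S|}\xi^{n-|S|}L_S.$$
Outside $G$, the terms with $|S|\ge n-r$ add up to at most $e^{-m\beta/2}$. The expected sum of the other terms is at most the probability that a binomial $(n,\xi)$ variable exceeds $r$, hence at most $(n\xi)^{r+1}$. For large $n$ we have $n\xi\le e^{-n/(2t_n)}$, so this is at most $e^{-n/4}$. Thus $P\{Z\le e^{-m\beta/2}+e^{-n/8}\}\to1$, and (\ref{eq:log}) gives (ii).

\smallskip
(ii) $\Rightarrow$ (iii). Suppose that $K_n(A,\alpha_n)\ge cn$ for large $n$, where $c>0$. For large $N$ let $n=\lfloor N/8\rfloor$, so that $\alpha_n\le1/4$. Apply Lemma \ref{lem:2} at sample size $N$ to the image of $\Pi|_A$ under $f\mapsto f^{[\alpha_n]}$, with $\alpha=\alpha_n$, $M=1/\alpha_n$, $\delta=0$ and $\eta=3/4$. The $\kappa_j$ are nonnegative and nondecreasing, $\kappa_n\ge cn$, and a binomial $(N,1/4)$ variable is at least $n$ with probability at least $1/2$. Therefore
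$$EZ_N^{\alpha_n}\le e^{-\alpha_ncn/2}.$$
Moreover $L_N(A)\le(1-e^{-1/\alpha_n})^{-N}Z_N=e^{o(N)}Z_N$. So the bound in (iii) holds with $\beta=c/20$ and $\alpha'_N=\alpha_{\lfloor N/8\rfloor}$. This sequence is admissible, since the eight terms $N^{-1}e^{-N\alpha'_N}$ belonging to a given $n$ add up to at most $n^{-1}e^{-n\alpha_n}$.

\smallskip
(iii) $\Rightarrow$ (iv). Let $d_n=P\{L_n(\F)<e^{-n\beta/4}\}$. By (\ref{eq:den}) and Lemma \ref{lem:1}, $\sum d_n/n<\infty$. Markov's inequality gives
$$P\{\Pi_n(A)>e^{-n\beta/4}\}\le e^{-n\alpha_n\beta/2}+d_n$$
for large $n$. For $q=\max\{1,2/\beta\}$, the $q$th power of the right side is at most $2^q(e^{-n\alpha_n}+d_n)$. This proves (iv).

\smallskip
(iv) $\Rightarrow$ (v). Let $k_j$ minimize $P\{\Pi_n(A)>e^{-n\beta}\}$ over $n\in I_j$, and call the minimum $p_j$. Then $\sum p_j^q<\infty$. Let $C_j\subset\X^{k_j}$ be the set where $\prod_if_0(x_i)>0$ and $L_{k_j}(A)\le e^{-k_j\beta}L_{k_j}(\F)$. We have $P(C_j)=1-p_j$ and
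$$\int_AP_f^{k_j}(C_j)\,\Pi(df)=E\,1_{C_j}L_{k_j}(A)\le e^{-k_j\beta}.$$
As in \cite{bar,xr}, put $V_j=\{f\in A:P_f^{k_j}(C_j)\le e^{-k_j\beta/2}\}$, so that $\Pi(A\setminus V_j)\le e^{-k_j\beta/2}$. For large $j$ define
$$\alpha_j=\min\Bigl\{\frac12,\ \frac{8q\log(1/p_j)}{k_j\beta}\Bigr\}.$$
Then $k_j\alpha_j\to\infty$ and $p_j\le e^{-k_j\alpha_j\beta/(8q)}$. Let $\nu$ be a probability measure on $V_j$ and $Z=\int R_{k_j}d\nu$. H\"older's inequality gives
$$EZ^{\alpha_j}\le(E1_{C_j}Z)^{\alpha_j}+p_j^{1-\alpha_j}\le e^{-k_j\alpha_j\beta/2}+p_j^{1/2}\le e^{-k_j\alpha_j\beta/(32q)}$$
for $j\ge j_0$, where $j_0$ does not depend on $\nu$.

Let $B_{j_0}=V_{j_0}$ and $B_j=V_j\setminus V_{j-1}$ for $j>j_0$. Their union is $\bigcup_{j\ge j_0}V_j$, which is $A$ up to a null set. For $j>j_0$, since $k_{j-1}\ge k_j/4$,
$$\Pi(B_j)\le e^{-k_j\beta/8},\qquad\Pi(B_j)^{\alpha_j}\le e^{-k_j\beta/16}+p_j^q.$$
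Hence (v) holds with $\beta/(32q)$ in place of $\beta$.

\smallskip
(v) $\Rightarrow$ (i). Discard the null sets among the $B_j$, and put $\pi_j=\Pi(B_j)$ and $Z_{j,n}=L_n(B_j)/\pi_j$. Let $N_j$ be the least positive multiple of $k_j$ with $N_j\ge(2/\beta)\log(1/\pi_j)$. By the second condition in (v), $\pi_j\le Ce^{-N_j\beta/3}$ for some constant $C$.

When $Z_{j,n}>0$, the ratio $Z_{j,n+k_j}/Z_{j,n}$ is a mixture over $B_j$ of the likelihood ratios of the next $k_j$ observations. Successive conditioning, as in \cite{wal,cr}, thus gives $EZ_{j,iN_j}^{\alpha_j}\le e^{-iN_j\alpha_j\beta}$ for $i\ge1$. By (\ref{eq:max}),
$$P\Bigl\{\sup_{n\ge iN_j}Z_{j,n}\ge e^{-iN_j\beta/2}\Bigr\}\le s_j^i,\qquad s_j:=e^{-N_j\alpha_j\beta/2}\le\pi_j^{\alpha_j}.$$
Since $s_j<1$ and $\sum_js_j<\infty$, we have $\sum_{i,j}s_j^i<\infty$. So almost surely only finitely many of these events occur. If $N_j\le n$, then $i=\lfloor n/N_j\rfloor$ satisfies $n/2\le iN_j\le n$. Hence almost surely, for all large $n$,
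$$\sum_{j:\,N_j\le n}L_n(B_j)\le e^{-n\beta/4}\sum_j\pi_j.$$
For the remaining sets, with $\bar\alpha=\sup_j\alpha_j$,
$$E\sum_{j:\,N_j>n}L_n(B_j)\le\sum_{j:\,N_j>n}\pi_j\le\bigl(Ce^{-n\beta/3}\bigr)^{1-\bar\alpha}\sum_j\pi_j^{\bar\alpha}.$$
Here $\sum\pi_j\le\sum\pi_j^{\bar\alpha}\le\sum\pi_j^{\alpha_j}<\infty$. By Markov's inequality and the Borel-Cantelli lemma, this part too decays exponentially almost surely. Now (\ref{eq:den}) gives (i), which completes the proof.
\end{proof}

We turn to arbitrary sequences $\{A_n\}$ and to the value of the exponent
$$\beta^*=\liminf_{n\to\infty}\bigl(-n^{-1}\log\Pi_n(A_n)\bigr)\in[0,\infty].$$
It is almost surely constant by the Hewitt-Savage law, and condition (\ref{eq:xr}) characterizes $\beta^*>0$. By (\ref{eq:den}) we may replace $\Pi_n(A_n)$ with $L_n(A_n)$ in its definition. Then (\ref{eq:log}) shows that
\begin{equation}\label{eq:up}
\beta^*\le\liminf_{n\to\infty}n^{-1}K_n(A_n).
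\end{equation}

\begin{thm}\label{thm:2}
Let $f_0$ be in the Kullback-Leibler support of $\Pi$. For every sequence $\{A_n\}$,
\begin{align*}
\beta^*&=\sup\Bigl\{\beta\in\mathbb R:\ \sum_kE\Bigl[1\wedge\max_{n\in I_k}e^{n\beta}L_n(A_n)\Bigr]<\infty\Bigr\}\\
&\le\sup\Bigl\{\beta\in\mathbb R:\ \sum_n\frac1n\,E\bigl[1\wedge e^{n\beta}L_n(A_n)\bigr]<\infty\Bigr\}.
\end{align*}
Equality holds throughout if $A_{n+1}\subset A_n$ for all $n$, and in particular for a fixed set.
\end{thm}

\begin{proof}
Let $\beta<\gamma<\beta^*$ and $D_n=\{L_n(A_n)>e^{-n\gamma}\}$. The $k$th term of the first series is at most $P(\bigcup_{n\in I_k}D_n)+e^{-2^k(\gamma-\beta)}$, which is summable by Lemma \ref{lem:1}. Conversely, if the first series converges, the Borel-Cantelli lemma gives $\beta^*\ge\beta$. The second series is bounded by the first, which proves the inequality.

Now let the sets decrease, and suppose that $\sum u_n/n<\infty$, where $u_n=E[1\wedge e^{n\beta}L_n(A_n)]$ and $\beta>0$. Fix $\lambda>1$. For large $k$ let $n_k$ minimize $u_n$ over $\lambda^k\le n<\lambda^{k+1}$. The sum of $1/n$ over this range tends to $\log\lambda$, so $\sum_ku_{n_k}<\infty$. By (\ref{eq:max}) and the Borel-Cantelli lemma, almost surely for all large $k$ and all $n_k\le n<n_{k+1}$,
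$$L_n(A_n)\le L_n(A_{n_k})\le e^{-n_k\beta}\le e^{-n\beta/\lambda^2}.$$
Letting $\lambda\downarrow1$ we get $\beta^*\ge\beta$.
\end{proof}

For general sequences, no criterion can depend only on the separate laws of the $L_n(A_n)$. So Theorem \ref{thm:1} and the last part of Theorem \ref{thm:2} cannot be extended to all sequences.

\begin{ex}
Let $f_0=1$ on $[0,1]$. For $k\ge2$ divide $[0,1]$ into $m_k=\lceil2^k/\sqrt k\,\rceil$ equal cells, and let $f_{k,i}$ be the uniform density on the complement of cell $i$. Give each $f_{k,i}$ prior mass $4^{-k}$ and put the remaining mass on $f_0$. For $n\in I_k$ let $A_n=\{f_{k,i(n)}\}$. Neither the law of $L_n(A_n)$ nor $K_n(A_n,\alpha)$ depends on $i(n)$. Also $L_n(A_n)\ge n^{-2}$ if cell $i(n)$ is empty at time $n$, and $L_n(A_n)=0$ otherwise.

If $i(n)=1$ for all $n$, then $\beta^*=\infty$, because the first cell is empty at time $2^k$ with probability at most $e^{-\sqrt k/2}$. Suppose instead that $i(n)$ runs through all cells during $I_k$. Since $2^{k+1}=o(m_k\log m_k)$, the coupon collector theorem shows that, with probability tending to one, some cell is empty throughout $I_k$. Then $\beta^*=0$.
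\end{ex}

As a first application, the condition $P(\limsup D_n)=0$ in \cite[Theorem 1(v)]{xr} can be replaced by a numerical one, without any loss in the exponent.

\begin{cor}\label{cor:1}
Let $f_0$ be in the Kullback-Leibler support of $\Pi$ and let $A_{n+1}\subset A_n$ for all $n$. Then $\beta^*$ is the supremum of those $\beta$ for which there are $D_n\subset\X^n$ with
$$\sum_n\frac{P(D_n)}n<\infty,\qquad\int_{A_n}P_f^n(\X^n\setminus D_n)\,\Pi(df)\le e^{-n\beta}\quad\text{for all large }n.$$
\end{cor}

\begin{proof}
Given such sets and $\gamma<\beta$, we have $E[1\wedge e^{n\gamma}L_n(A_n)]\le P(D_n)+e^{-n(\beta-\gamma)}$ for large $n$. Theorem \ref{thm:2} gives $\beta^*\ge\gamma$. Conversely, for $\beta<\beta^*$ take $D_n=\{L_n(A_n)>e^{-n\beta}\}\cup\{\prod_if_0(x_i)=0\}$ and use Lemma \ref{lem:1}.
\end{proof}

Next we ask when the floor in Theorem \ref{thm:1}(ii) can be dropped. For $\delta>0$ let $T_\delta(f)$ be the least $M\ge0$ for which (\ref{eq:depth}) holds, with $T_\delta(f)=\infty$ if there is none. It never exceeds the supremum of $\log^+(f_0/f)$ over $\{f_0>0\}$.

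\begin{cor}\label{cor:2}
Let $f_0$ be in the Kullback-Leibler support of $\Pi$ and let $\Pi(A)>0$. Suppose that for each $\delta>0$ there is $c>0$ with
\begin{equation}\label{eq:tail}
\int_A\exp\bigl\{c\,T_\delta(f)\log\log(T_\delta(f)+e)\bigr\}\,\Pi(df)<\infty.
\end{equation}
Then the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Pi_n(A)$ decays exponentially almost surely.
\item[\rm(b)] $\liminf_nP\{\Pi_n(A)\le e^{-n\beta}\}>0$ for some $\beta>0$.
\item[\rm(c)] $\liminf_nK_n(A)/n>0$.
\end{itemize}
If {\rm(\ref{eq:tail})} holds for all $c,\delta>0$, then almost surely
$$\liminf_{n\to\infty}\bigl(-n^{-1}\log\Pi_n(A)\bigr)=\liminf_{n\to\infty}n^{-1}K_n(A).$$
\end{cor}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by (\ref{eq:den}) and (\ref{eq:log}). Assume (c) and let $0<\beta<\liminf K_n(A)/n$. There is $c_0\ge0$ with $K_j(A)\ge j\beta-c_0$ for all $j\ge0$. Choose $\eta,\delta\in(0,1)$ with $\gamma:=(1-\eta)\beta-2\delta>0$, and for large $n$ put
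$$M_n=\frac{\eta\delta n}{\log\log n},\qquad\alpha_n=\frac\eta{1+M_n/2},\qquad\mathcal G_n=\{f\in A:T_\delta(f)\le M_n\}.$$
By (\ref{eq:tail}) and Markov's inequality, $\Pi(A\setminus\mathcal G_n)\le e^{-c\eta\delta n/2}$ for large $n$. Since $K_j(\mathcal G_n)\ge K_j(A)$, Lemma \ref{lem:2} applied to $\Pi|_{\mathcal G_n}$ gives
$$E\bigl[1\wedge e^{n\gamma}L_n(\mathcal G_n)\bigr]\le e^{n\gamma\alpha_n}EL_n(\mathcal G_n)^{\alpha_n}\le e^{c_0-n\alpha_n\delta}=(\log n)^{-2+o(1)}.$$
Thus for $\gamma'<\min\{\gamma,c\eta\delta/2\}$,
$$E\bigl[1\wedge e^{n\gamma'}L_n(A)\bigr]\le(\log n)^{-2+o(1)}+e^{n(\gamma'-c\eta\delta/2)}.$$
Theorem \ref{thm:2} yields $\beta^*\ge\min\{\gamma,c\eta\delta/2\}>0$, which is (a). If $c$ is arbitrary, then $\beta^*\ge\gamma$. Let $\eta,\delta\to0$ and $\beta\uparrow\liminf K_n(A)/n$, and combine the result with (\ref{eq:up}).
\end{proof}

Condition (\ref{eq:tail}) involves no entropy or smoothness. For example, let $f_0$ be a bounded density on $[0,1]$ and let $f=e^W/\int e^W$ for a random function $W$. Then $T_\delta(f)\le\log\|f_0\|_\infty+2\|W\|_\infty$. So (\ref{eq:tail}) holds for all $c$ and $\delta$ whenever $\|W\|_\infty$ has a sub-Gaussian tail.

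When each $T_\delta$ is bounded, the sets $D_n$ in (\ref{eq:xr}) can simply be deleted, for arbitrary sequences and with a fixed $\alpha$.

\begin{cor}\label{cor:3}
Let $f_0$ be in the Kullback-Leibler support of $\Pi$, and let the functions $\log^+(f_0/f)$, $f\in\bigcup_nA_n$, be uniformly integrable under $f_0$. Then
$$\beta^*=\liminf_{n\to\infty}\frac{K_n(A_n)}n=\lim_{\alpha\downarrow0}\,\liminf_{n\to\infty}\frac{-\log EL_n(A_n)^\alpha}{n\alpha}.$$
In particular, $\beta^*>0$ if and only if {\rm(\ref{eq:xr})} holds with $D_n=\emptyset$ for some $0<\alpha\le1$ and $\beta>0$.
\end{cor}

\begin{proof}
Denote the two lower limits by $\kappa$ and $b(\alpha)$. Markov's inequality, the Borel-Cantelli lemma and (\ref{eq:up}) give $b(\alpha)\le\beta^*\le\kappa$. Given $\delta>0$, choose $M$ such that (\ref{eq:depth}) holds on $\bigcup A_n$. For small $\alpha$, apply Lemma \ref{lem:2} with $\eta=\alpha(1+M/2)$ to each nonzero measure $\Pi|_{A_n}$. Since $\kappa_j\ge\kappa_n-(n-j)(M+\delta)$ for $j\le n$, we get
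$$b(\alpha)\ge\kappa-\alpha(1+M/2)(M+\delta)-\delta.$$
Let $\alpha\to0$ and then $\delta\to0$.
\end{proof}

The next example shows that a fixed $\alpha$ is not enough in Theorem \ref{thm:1}(iii), and that the iterated logarithm in (\ref{eq:tail}) is sharp. Its oscillating factor follows the idea of the counterexample in \cite{bsw}.

\begin{ex}\label{ex:2}
Let $f_0=1$ on $[0,1]^2$ and let $1\le\psi_2\le\psi_3\le\cdots$ be integers. For $j\ge2$ let $g_j$ be the density on $[0,1]$ which equals $e^{-2^j}$ on $[0,2^{-j}]$ and is constant elsewhere. This constant lies in $[1,4/3]$. Divide $[0,1]$ into $(j2^j\psi_j)^2$ equal cells. Let $h_j$ be a random density equal to $1/2$ on one half of each cell and $3/2$ on the other, the order being decided by independent fair coins. The prior draws $g_j(x)h_j(y)$ with probability $w_j=e^{-2^j\psi_j}$, and $f_0$ with the remaining, positive, probability.

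Let $A$ be the set of all these densities except $f_0$. Every $f\in A$ has $K(f_0,f)\le1+\log2$ and $\int|f-f_0|\ge1/2$. Thus exponential Hellinger consistency is the same as exponential decay of $\Pi_n(A)$. We claim:
\begin{itemize}
\item[(a)] it holds in probability if and only if $\psi_j\to\infty$;
\item[(b)] it holds almost surely if and only if $\sum_je^{-C\psi_j}<\infty$ for some $C>0$;
\item[(c)] $EL_n(A)^\alpha$ does not decay exponentially for any fixed $0<\alpha\le1$.
\end{itemize}

Let $1\le C\le j$ be an integer and $n=C2^j\psi_j$. With probability at least $e^{-2C\psi_j}$, no first coordinate of the sample lies in $[0,2^{-j}]$. Independently, with probability at least $1/2$, the second coordinates lie in distinct cells of level $j$, and then the prior mean of $\prod_ih_j(y_i)$ is $1$. When both events occur, $L_n(A)\ge w_j$. Hence
$$P\{L_n(A)\ge e^{-n/C}\}\ge\tfrac12e^{-2C\psi_j}.$$
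For fixed $C$ these sample sizes lie in distinct blocks $I_k$. Taking $C$ large and using (\ref{eq:den}) and Lemma \ref{lem:1}, we obtain necessity in (a) and (b). Taking $C=j$ we get $EL_n(A)^\alpha\ge\frac12e^{-n(2^{1-j}+1/j)}$, which proves (c).

For sufficiency fix $C\ge8$. For large $n$ let $J=J(n)$ be the largest $j$ with $C2^j\psi_j\le n$. Then $\sum_{j>J}w_j\le2e^{-n/C}$. By the Chernoff bound, outside an event of probability at most $\sum_{j\le J}e^{-n2^{-j}/8}\le2e^{-n2^{-J}/8}$, each interval $[0,2^{-j}]$ with $2\le j\le J$ contains at least $n2^{-j}/2$ first coordinates. In that case $\prod_ig_j(x_i)\le e^{-n/2}(4/3)^n\le e^{-n/5}$ for these $j$. Integrating out the second coordinates, we find
$$E\bigl[1\wedge e^{n/(2C)}L_n(A)\bigr]\le2e^{-n2^{-J}/8}+e^{n/(2C)}\bigl(e^{-n/5}+2e^{-n/C}\bigr).$$
Since $n2^{-J}\ge C\psi_J$, this tends to zero if $\psi_j\to\infty$, which proves (a). Moreover
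$$\sum_{n:\,J(n)=j}\frac{e^{-n2^{-j}/8}}n\le\frac1{C2^j}\cdot\frac{e^{-C\psi_j/8}}{1-e^{-2^{-j}/8}}\le2e^{-C\psi_j/8}.$$
So (b) follows from Theorem \ref{thm:2} by taking $C$ large.

For $\psi_j=\lceil\log j\rceil$ the posterior is exponentially consistent almost surely. Yet by (c) the sufficient condition of \cite[Corollary 2]{xr} fails, and so do the conditions of \cite{ggr,wal,xr2} that are shown in \cite{xr} to imply it.

To see that (\ref{eq:tail}) is sharp, let $\chi\ge0$ be nondecreasing with $\chi(t)=o(\log\log t)$, and take $\psi_j=\bigl\lceil\sqrt{(1+\chi(2^{j+1}))\log j}\,\bigr\rceil$. Then $\psi_j\to\infty$, $\psi_j=o(\log j)$ and $\chi(2^{j+1})=o(\psi_j)$. Since $T_\delta\le2^{j+1}$ at level $j$, we have $\int_Ae^{cT_\delta\chi(T_\delta)}d\Pi<\infty$ for all $c,\delta>0$. Exponential decay holds in probability but not almost surely. Thus Corollary \ref{cor:2} becomes false when $\log\log$ is replaced by $\chi$.
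\end{ex}

Finally we state the version of Theorem \ref{thm:1} for convergence in probability. It removes the exceptional sets from \cite[Theorem 2]{xr} for a fixed set. The two modes of convergence differ only in how fast $\alpha_n$ may tend to zero, and Example \ref{ex:2} shows that they do differ.

\begin{thm}\label{thm:3}
Let $f_0$ be in the Kullback-Leibler support of $\Pi$ and let $\Pi(A)>0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\Pi_n(A)$ decays exponentially in probability.
\item[\rm(ii)] $\liminf_nK_n(A,\alpha_n)/n>0$ for some $\alpha_n\to0$ with $n\alpha_n\to\infty$.
\item[\rm(iii)] $EL_n(A)^{\alpha_n}\le e^{-n\alpha_n\beta}$ for all large $n$, for some $\beta>0$ and some $\alpha_n\to0$ with $n\alpha_n\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
By (i) and (\ref{eq:den}), $p_n=P\{L_n(A)>e^{-n\beta}\}\to0$ for some $\beta>0$. The proof of (i) $\Rightarrow$ (ii) in Theorem \ref{thm:1} used $\sum p_n/n<\infty$ only to check admissibility. From $p_n\to0$ alone it gives (ii) with $n\alpha_n=t_n\to\infty$. The moment bound in the proof of (ii) $\Rightarrow$ (iii) applies unchanged, and $N\alpha_{\lfloor N/8\rfloor}\to\infty$. Under (iii), $P\{L_n(A)>e^{-n\beta/2}\}\le e^{-n\alpha_n\beta/2}\to0$, and (\ref{eq:den}) gives (i).
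\end{proof}

\end{document}
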